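# Uncoordinated Actuator Placement in Structured Linear Systems: Cartesian Products of Minimal Dedicated Input Configurations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a structured linear system with $n$ states that needs $p$ dedicated inputs to be structurally controllable. We ask how much of the design freedom survives when each input is given its own zone of states and must be placed there without regard to the others. We prove that some Cartesian product of zones consists entirely of minimal feasible configurations and contains at least a fraction $(2p-1)^{-p}$ of them, whatever the value of $n$. No bound above $p^{-p}$ holds in general. For strongly connected systems, the two fractions become $p!/(2p-1)^p$ and $p!/p^p$. A product containing a fraction $(2p)^{-p}$ can be computed in polynomial time. We also prove that the set of all minimal feasible configurations is exactly a union of at most $1+p^{p^2+1}\ln n$ products, and that the order $\ln n$ is optimal for each fixed $p\ge2$. The same results hold for dedicated sensors.

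## I. INTRODUCTION

The actuators of a large network are often installed by different parties. Each operator in a power grid selects its own sites, and each team in a vehicle formation appoints its own leader. Controllability, however, depends on all these choices together. A designer who wants to avoid negotiation can give each party a list of sites, provided that every combination of choices from the lists works. This raises two questions:

- How many of the optimal placements can one collection of lists retain?
- How many collections are needed to retain all of them?

We study these questions for structured systems, where only the zero pattern of the dynamics is known. Pequito, Kar and Aguiar [1] determined the minimum number $p$ of dedicated inputs and studied the set $\Theta$ of placements that attain it. They described $\Theta$ as being almost a Cartesian product $\Theta^1\times\cdots\times\Theta^p$. That product encloses $\Theta$, and its infeasible tuples are removed by constraints that couple the inputs. Uncoordinated placement calls instead for products that lie inside $\Theta$.

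### Problem Statement

Let $\bar A$ be an $n\times n$ structural pattern with state set $\mathcal X$. Call $S\subseteq\mathcal X$ *feasible* if

$$\dot x=\bar Ax+\sum_{v\in S}e_vu_v$$

is structurally controllable, where $e_v$ is the canonical vector of state $v$. Let $p$ be the least size of a feasible set, and let $\Theta$ be the family of feasible sets of size $p$.

Given disjoint nonempty *zones* $Z_1,\dots,Z_p\subseteq\mathcal X$, their *product* is

$$\Pi=\big\{\{v_1,\dots,v_p\}:\ v_j\in Z_j\text{ for all }j\big\}.$$

It is a *feasible product* if $\Pi\subseteq\Theta$.

$\mathcal P_1$: Bound $\rho(\bar A)$, the largest value of $|\Pi|/|\Theta|$ over feasible products.

$\mathcal P_2$: Bound $\tau(\bar A)$, the least number of feasible products whose union is $\Theta$. $\diamond$

Transposing $\bar A$ gives the corresponding problems for sensors and structural observability.

Structural controllability originates in [2], [3]. Work after [1] has treated more general design problems and faster algorithms [4], [5] (see the survey [6]), the substitution of one driver node by another [7], and redundancy against actuator failures [8]. To our knowledge, neither $\mathcal P_1$ nor $\mathcal P_2$ has been considered.

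The closest results concern gammoids, the matroids that underlie the matching condition for controllability. Bérczi, Schwarcz and Yamaguchi [9] proved that a gammoid covered by $k\ge2$ independent sets can be partitioned into classes of size at most $2k-2$ whose transversals are all bases. Leichter, Moseley and Pruhs [10] gave an efficient reduction with the same class sizes. These results bound the classes from above, and they do not address how many bases are retained. Deterministic descriptions of transversal matroids and gammoids by linear matroids appear in [11], [12]. In geometry, the same-type lemma [13], [14] extracts a product of non-degenerate simplices from $d+1$ point sets in $\mathbb R^d$. It retains a fraction $d^{-O(d^3)}$ of each set and assumes general position. None of these works involves the reachability condition, because of which $\Theta$ need not be the set of bases of a matroid.

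The contributions of this paper are: 1) a lower bound on $\rho$ that is independent of $n$ and, as a function of $p$, optimal within a factor of two per input; 2) an estimate of $\tau$ for every system, within a factor that depends only on $p$; and 3) algorithms for both problems. The second result extends color coding [15], [16] from sets of distinct elements to the bases of any gammoid.

Section II introduces the tools, and Section III states the results. Section IV presents an example, and Section V lists the gaps that remain. The proofs are in Appendix A and the algorithms in Appendix B.

## II. PRELIMINARIES AND TERMINOLOGY

The digraph $\mathcal D(\bar A)$ has vertex set $\mathcal X$ and an edge $(y,x)$, with tail $y$ and head $x$, whenever $\bar A_{xy}\ne0$. As in [1], a strongly connected component (SCC) is *non-top linked* if no edge enters it from outside.

We also view the edges as a bipartite graph, with tails on the left and heads on the right. A *matching* is a set of edges with distinct tails and distinct heads. The right-unmatched vertices of a maximum matching form a *driver set*. All driver sets have the same size, denoted by $m$. Throughout, a power with exponent zero equals one.

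### A. Structural Systems

**Theorem 1** ([2], [3]). *A set $S$ is feasible if and only if it meets every non-top linked SCC and some matching has every vertex of $\mathcal X\setminus S$ as a head.* $\square$

**Definition 1.** A *cyclic source* is a non-top linked SCC that is spanned by disjoint cycles, where self-loops count as cycles. The vertex sets of the cyclic sources are $C_1,\dots,C_b$. The largest number of them met by one driver set is $a$. $\square$

**Lemma 1.** *A set is feasible if and only if it contains a driver set and meets $C_1,\dots,C_b$. Moreover, $p=m+b-a$. Each $S\in\Theta$ consists of a driver set that meets exactly $a$ cyclic sources, together with one vertex from each of the others.* $\square$

This is the formula $p=m+\beta-\alpha$ of [1]. The non-top linked SCCs that are not cyclic sources have been subtracted from both $\beta$ and the assignability index $\alpha$.

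### B. Driver Sets and Closed Sets

Fix a maximum matching $M^*$, with set of tails $Y$ and driver set $T$. For $x\notin T$, let $y(x)\in Y$ be the tail matched to $x$. For $W\subseteq\mathcal X\setminus T$, let $\Gamma(W)$ be the set of heads of all edges whose tail is $y(x)$ for some $x\in W$. Then $W\subseteq\Gamma(W)$, and we write

$$\partial W=\Gamma(W)\setminus W,\qquad \sigma(W)=|\partial W|.$$

**Lemma 2.** *For a set $D$ of $m$ states, the following are equivalent:*

1. *$D$ is a driver set.*
2. *$Y$ can be matched onto $\mathcal X\setminus D$.*
3. *$|D\cap\Gamma(W)|\le\sigma(W)$ for all $W\subseteq\mathcal X\setminus T$.* $\square$

**Definition 2.** A set $W\subseteq\mathcal X\setminus T$ is *closed* if $\sigma(W')>\sigma(W)$ whenever $W\subsetneq W'\subseteq\mathcal X\setminus T$. $\square$

**Lemma 3.** *Let $U\subseteq\mathcal X\setminus T$. Among the sets between $U$ and $\mathcal X\setminus T$, the function $\sigma$ has a unique largest minimizer $\operatorname{cl}(U)$. This set is closed, and it lies in every closed set that contains $U$.* $\square$

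**Definition 3.** Let $m\ge1$ and $v\notin T$. Set $W_1=\operatorname{cl}(\{v\})$, and for $j=1,2,\dots$ proceed as follows.

- If $\sigma(W_j)\ge m$, stop. Otherwise, pick a *rung* $r_j\in\partial W_j$.
- If $r_j\in T$, stop. Otherwise, set $W_{j+1}=\operatorname{cl}(W_j\cup\{r_j\})$.

A run that reaches one of the two stops is a *ladder* from $v$. $\square$

**Lemma 4.** *A ladder from $v$ has at most $m-1$ rungs. If $W$ is closed, $v\in W$ and $\sigma(W)<m$, then $\partial W$ contains one of these rungs.* $\square$

The boundaries of closed sets are a matching version of Marx's important separators [17]. Korhonen and Lokshtanov [18] showed that small important separators have a small hitting set. Lemma 4 is a form of that idea in which each rung may be chosen freely. This freedom will let us keep the ladders of different inputs disjoint.

## III. MAIN RESULTS

### The Largest Feasible Product

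The first result answers $\mathcal P_1$ in terms of the three numbers that determine $p$.

**Theorem 2** (Largest Product). *For every $\bar A$,*

$$\rho(\bar A)\ \ge\ \frac{(m-a)!}{\binom ba\,(2m-1)^m}. \tag{1}$$

$\square$

**Theorem 3** (Sharpness). *Let $m,a,b$ be integers with $0\le a\le\min(m,b)$ and $m+b\ge1$, and let $\varepsilon>0$. Some system with these parameters satisfies*

$$\rho(\bar A)\ \le\ (1+\varepsilon)\,\frac{(m-a)!}{\binom ba\,a^a\,(m-a)^{m-a}}. \tag{2}$$

*For $b=0$, the system may be taken to be strongly connected.* $\square$

Since $a^a(m-a)^{m-a}\ge(m/2)^m$, these theorems determine the worst case within a factor $4^m$ for every choice of the parameters. In terms of $p$ alone the gap is smaller.

**Corollary 1.** *Over all systems that need exactly $p$ dedicated inputs,*

$$\frac1{(2p-1)^p}\le\inf\rho\le\frac1{p^p}.$$

*Over the strongly connected systems that need exactly $p$ dedicated inputs,*

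$$\frac{p!}{(2p-1)^p}\le\inf\rho\le\frac{p!}{p^p}.$$

*The last lower bound also holds for all systems without cyclic sources, including acyclic ones.* $\square$

The quantity $\log_2(1/\rho)$ counts the bits of design freedom lost by giving up coordination. Without cyclic sources, the loss is below $\log_2(2e)<2.45$ bits per input. With them, the worst-case loss is $\log_2p$ bits per input, to within one bit.

### Describing All Configurations by Products

Theorem 2 says nothing about any particular configuration. For $\mathcal P_2$ we need a product that has a fair chance of containing each one.

**Theorem 4** (Random Product). *For every $\bar A$ there is a random family $\Pi$, always either empty or a feasible product, such that*

$$\Pr[S\in\Pi]\ \ge\ \delta:=\binom ba^{-1}m^{-m^2}\ \ge\ p^{-p^2}\qquad\text{for every }S\in\Theta.$$

*Consequently, for $0<\varepsilon<1$, at most $\lceil\delta^{-1}\ln(1/\varepsilon)\rceil$ feasible products cover all but a fraction $\varepsilon$ of $\Theta$.* $\square$

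For a state $x$, let $\operatorname{lk}(x)=\{S\setminus\{x\}:x\in S\in\Theta\}$. Call $x$ and $x'$ *interchangeable* if $\operatorname{lk}(x)=\operatorname{lk}(x')$. Let $\nu\le n$ be the number of classes of interchangeable states.

**Theorem 5** (Exact Description). *For every $\bar A$,*

$$\frac{\ln\nu}{\ln(p+1)}\ \le\ \tau(\bar A)\ \le\ 1+\frac p\delta\ln\nu\ \le\ 1+p^{p^2+1}\ln n .$$

*For each $p\ge2$, there are arbitrarily large strongly connected systems with $\nu\ge n/2$.* $\square$

For fixed $p$, a list of $\Theta$ may have order $n^p$ entries. Theorem 5 replaces it by $O(\log n)$ products, none of which carries a coupling constraint.

The proofs also apply outside control. Given a digraph with vertex subsets $E$ and $T$, the subsets of $E$ that can be joined into $T$ by vertex-disjoint paths are the independent sets of a *gammoid* on $E$.

**Corollary 2.** *The bases of a gammoid of rank $r\ge1$ on $E$ form a union of at most $1+r^{r^2+1}\ln|E|$ products. Some product consists of bases and contains at least a fraction $r!/(2r-1)^r$ of them.* $\square$

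Both assertions fail for general matroids, already in rank three. Take the projective plane of order $q$ and a set $Z$ of its points. The number of points of $Z$ on a random line has mean at least $|Z|/(q+1)$ and variance at most its mean. By Chebyshev's inequality, any three sets larger than $3(q+1)$ are met by a common line. A product of bases therefore has $O(q^5)$ members, whereas the number of bases has order $q^6$.

### Computation

**Theorem 6** (Complexity). *Given $\bar A$ with $n\ge2$:*

1. *A feasible product attaining (1) with $2m$ in place of $2m-1$ can be computed in deterministic polynomial time. It contains at least a fraction $(2p)^{-p}$ of $\Theta$.*
2. *The random family of Theorem 4 can be sampled in expected polynomial time.*
3. *A list of $(p+1)^{O(p^2)}\log n$ feasible products with union $\Theta$ can be computed deterministically in time $(p+1)^{O(p^2)}n^{O(1)}$.* $\square$

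## IV. AN ILLUSTRATIVE EXAMPLE

For $N>r\ge1$ and $b,L\ge0$, define a network $G(N,r,b,L)$ as follows. It has agents $z_1,\dots,z_N$ and $N-r$ hubs, with edges in both directions between every agent and every hub. Agent $z_k$ carries label $k$.

There are also $b$ disjoint directed cycles of length $N+L$. On each cycle, $N$ vertices carry the labels $1,\dots,N$ and the others are unlabelled. The predecessor of each cycle vertex with label $k$ has an additional edge to $z_k$.

**Step 1** (Driver sets). An edge whose head is an agent or a cycle vertex has as its tail a hub or a cycle vertex. These heads outnumber these tails by $r$, so at least $r$ of the heads are unmatched.

Any $r$ labelled vertices with distinct labels can be left as the only unmatched vertices. For each chosen cycle vertex, match its predecessor to the agent with the same label, and keep all other cycle edges. Then match the hubs to the $N-r$ remaining agents, in both directions. Hence $m=r$.

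Conversely, a maximum matching must use every hub and every cycle vertex as a tail. The predecessor of an unmatched cycle vertex is therefore matched to an agent. This forces the unmatched vertices to carry distinct labels. The driver sets are thus exactly the sets of $r$ labelled vertices with distinct labels.

**Step 2** (Minimal configurations). If $b=0$, the network is strongly connected, $p=r$, and $\Theta$ consists of all sets of $r$ agents. If $b\ge r$, the cycles are the cyclic sources, $a=r$ and $p=b$. In this case $\Theta$ consists of the selections of one vertex per cycle that display at least $r$ distinct labels.

**Step 3** (Largest product). Take $r=b=2$ and $L=0$. Two operators each choose a vertex on their own cycle, and they must avoid equal labels, so $|\Theta|=N(N-1)$. Their zones must have disjoint label sets, so the largest feasible product has $\lfloor N^2/4\rfloor$ members. Hence $\rho\to1/4$ as $N\to\infty$, while Theorem 2 guarantees $1/9$.

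**Step 4** (Exact description). In the same network, encode the labels by binary strings of length $\lceil\log_2N\rceil$. For each position, give one operator the labels with digit $0$ and the other those with digit $1$, in both possible ways. These $2\lceil\log_2N\rceil$ products have union $\Theta$. By Theorem 5, at least $\log_3N$ are needed.

## V. CONCLUSIONS AND FURTHER RESEARCH

The minimal dedicated input configurations are close to a Cartesian product in two senses. One product retains a fraction of them that is bounded below in terms of $p$ alone, and for fixed $p$ a logarithmic number of products describes them exactly.

Two gaps remain. We do not know whether $2p-1$ can be replaced by $p$ in Corollary 1. We also do not know the best probability in Theorem 4. It is at least $p^{-p^2}$, and Corollary 1 shows that it is at most $p^{-p}$.

## APPENDIX A

We use standard facts on matchings, total unimodularity and submodular functions, all of which can be found in [19].

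### Proof of Lemma 1

Augmenting a matching never unmatches a vertex. The matching condition of Theorem 1 therefore says that $S$ contains a driver set.

Suppose that a driver set misses a non-top linked SCC. Every vertex of this SCC is then matched to a tail inside it, so the SCC is spanned by disjoint cycles. Thus every driver set meets all non-top linked SCCs that are not cyclic sources. This proves the first assertion.

A driver set that meets $a'\le a$ cyclic sources needs exactly $b-a'$ further vertices, one in each source that it misses. The other assertions follow. $\blacksquare$

### Proof of Lemma 2

Let $D$ be a driver set. One matching covers $Y$ on the left, and another covers $\mathcal X\setminus D$ on the right. By the Mendelsohn–Dulmage theorem, a single matching covers both. It has at most $n-m$ edges, so it matches $Y$ onto $\mathcal X\setminus D$. Conversely, such a matching is maximum.

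By Hall's theorem, the second statement is equivalent to $|\Gamma(W)\setminus D|\ge|W|$ for all $W\subseteq\mathcal X\setminus T$. This is the third statement. $\blacksquare$

### Proof of Lemma 3

The function $\sigma(W)=|\Gamma(W)|-|W|$ is submodular. Its minimizers among the supersets of $U$ are therefore closed under union. The largest one is a closed set by definition.

Let $W\supseteq U$ be closed. Since $\sigma(W\cap\operatorname{cl}(U))\ge\sigma(\operatorname{cl}(U))$, submodularity gives $\sigma(W\cup\operatorname{cl}(U))\le\sigma(W)$. Hence $\operatorname{cl}(U)\subseteq W$. $\blacksquare$

### Proof of Lemma 4

If $r_1$ is picked, then $\sigma(W_1)\ge1$. Each $W_j$ is closed and is a proper subset of $W_{j+1}$, so $\sigma(W_{j+1})>\sigma(W_j)$. Thus $j\le\sigma(W_j)\le m-1$ whenever $r_j$ is picked.

Let $W$ be as in the statement. By Lemma 3, $W_1\subseteq W$. Take the largest $j$ with $W_j\subseteq W$. Since $W_j$ is closed, $\sigma(W_j)\le\sigma(W)<m$. A rung $r_j\in\Gamma(W_j)\subseteq\Gamma(W)$ was therefore picked. If $r_j\in W$, then $r_j\notin T$, and Lemma 3 gives $W_{j+1}\subseteq W$. This contradicts the choice of $j$, so $r_j\in\partial W$. $\blacksquare$

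### Proof of Theorem 2

If $m=0$, then $\Theta$ is the product of $C_1,\dots,C_b$. Assume $m\ge1$, and put $C_0=\mathcal X$.

We bound $|\Theta|$ by an entropy maximized over a polytope, as is done for matroid bases in [20]. We then round a point of the polytope to a product. Forests are also used to build the partitions in [9], [10].

*1) The polytope.* Introduce nonnegative variables $f_{yx}$ for the edges $(y,x)$ with $y\in Y$, variables $g_{ix}$ for $0\le i\le b$ and $x\in C_i$, and variables $t_i$ for $1\le i\le b$. Let $P$ be the polytope defined by

$$
\begin{aligned}
&\sum_x f_{yx}=1\quad(y\in Y),\qquad \sum_x g_{0x}=m-a,\qquad t_i+\sum_x g_{ix}=1\quad(1\le i\le b),\\
&\sum_y f_{yx}+\sum_i g_{ix}=1\quad(x\in\mathcal X).
\end{aligned}
$$

Each variable occurs in at most one constraint of each line, with coefficient one. The system is therefore totally unimodular, and the vertices of $P$ are integral.

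Write $s_i=\sum_xg_{ix}$. Summing the constraints gives

$$\sum_{i=0}^bs_i=m,\qquad\sum_{i=1}^bt_i=b-a. \tag{3}$$

At an integral point, $f$ is a maximum matching. Each vertex $x$ of its driver set has a unique *role* $i$ with $g_{ix}=1$. Define

$$\Phi=\sum_{i=1}^bt_i\ln|C_i|+\sum_{i=0}^b\sum_{x\in C_i}g_{ix}\ln\frac{s_i}{g_{ix}},$$

where the terms with $g_{ix}=0$ are zero.

*2) Counting.* We claim that

$$\ln|\Theta|+\ln(m-a)!\ \le\ \ln\binom ba+\max_P\Phi. \tag{4}$$

For each $S\in\Theta$, fix a driver set $D\subseteq S$ as in Lemma 1, and a matching of $Y$ onto $\mathcal X\setminus D$. Let $J$ index the $a$ cyclic sources met by $D$. For $i\in J$, choose $v_i\in D\cap C_i$ and give it role $i$. For $i\notin J$, let $v_i$ be the vertex of $S\cap C_i$, and set $t_i=1$. Give role $0$ to the other $m-a$ vertices of $D$. This defines an integral point of $P$. Let $(f,g,t)\in P$ be the average of these points over $S\in\Theta$.

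Draw $S$ uniformly from $\Theta$, and list its vertices of role $0$ in a uniformly random order $w_1,\dots,w_{m-a}$. The tuple $(v_1,\dots,v_b,w_1,\dots,w_{m-a})$ is uniform over $|\Theta|(m-a)!$ values. With $H$ denoting entropy, the left side of (4) is therefore at most

$$H(J)+\sum_{i=1}^bH(v_i\mid J)+\sum_{k=1}^{m-a}H(w_k).$$

First, $H(J)\le\ln\binom ba$. Second, conditioning only on whether $i\in J$ gives

$$H(v_i\mid J)\le t_i\ln|C_i|+\sum_xg_{ix}\ln\frac{s_i}{g_{ix}}.$$

Third, each $w_k$ has distribution $g_{0x}/s_0$, so the last sum equals $\sum_xg_{0x}\ln(s_0/g_{0x})$. This proves (4).

*3) Cells.* Now take any $\xi=(f,g,t)\in P$. If the support of $f$ contains a cycle of the bipartite graph, alternately increase and decrease $f$ along it until an entry vanishes. This preserves the constraints and the value of $\Phi$. We may thus assume that the support is a forest $F$, with left vertices $Y$ and right vertices $\mathcal X$.

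Every $y\in Y$ has positive degree in $F$. Let $n_1$, $n_2$ and $n_3$ count those of degree one, two and at least three. If $y$ has degree one and neighbor $x$, then $f_{yx}=1$. In that case the edge is a whole component of $F$, and $g_{ix}=0$ for all $i$. Call such a state $x$ *pinned*.

Since $|Y|<n$, some state is not pinned, so $F$ has at least $n_1+1$ components. It has $2|Y|+m$ vertices. Counting its edges gives

$$2|Y|-n_1+n_3=n_1+2n_2+3n_3\le2|Y|+m-n_1-1,$$

so $n_3\le m-1$.

Regard each $y$ of degree two as a link between its two neighbors. These links form a forest on $\mathcal X$, whose components we call *cells*. Let $K(x)$ be the cell of $x$. Apart from the pinned singletons, the number of cells is

$$n-n_2-n_1=m+n_3\le2m-1. \tag{5}$$

*4) Rounding.* With the cells fixed, define the linear function

$$\Lambda=\sum_{i=1}^bt_i\ln|C_i|+\sum_{i=0}^b\sum_{x\in C_i}g_{ix}\ln|K(x)\cap C_i|.$$

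For each $i$ with $s_i>0$, draw $x$ with probability $g_{ix}/s_i$. By (5), the cell of $x$ has entropy at most $\ln(2m-1)$. Given that the cell is $K$, the entropy of $x$ is at most $\ln|K\cap C_i|$. Multiplying by $s_i$, summing over $i$ and using (3), we obtain

$$\Phi(\xi)\le\Lambda(\xi)+m\ln(2m-1). \tag{6}$$

The face of $P$ on which $f$ vanishes outside $F$ contains $\xi$. It therefore has an integral vertex $\xi'$ with $\Lambda(\xi')\ge\Lambda(\xi)$. Let $M\subseteq F$ be the matching of $\xi'$, and let $D$ be its driver set. Take as zones

$$K(x)\cap C_i\ \text{ for each }x\in D\text{ of role }i,\qquad C_i\ \text{ for each }i\text{ with }t_i=1\text{ at }\xi'. \tag{7}$$

These zones are nonempty, and by (3) there are $p$ of them. The product of their sizes is $e^{\Lambda(\xi')}$.

*5) Feasibility.* A cell $K$ has $|K|-1$ links, and $M$ matches all of them into $K$. Hence $K$ contains at most one vertex $x$ of $D$. If it contains one, then its links are matched exactly onto $K\setminus\{x\}$.

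Given any $x'\in K$, root the tree of links at $x'$, and match each link to its endpoint farther from the root. This replaces $x$ by $x'$ in the driver set and changes nothing outside $K$. The replacements can be made independently in different cells.

Every selection from the zones (7) thus contains a driver set. Each cyclic source contains a zone, so the selection is feasible by Lemma 1. The zones are disjoint, since otherwise some feasible set would have fewer than $p$ elements. They define a feasible product $\Pi$, and (6) gives

$$\ln|\Pi|\ge\Phi(\xi)-m\ln(2m-1).$$

Taking $\xi$ to maximize $\Phi$ and applying (4) proves (1). $\blacksquare$

### Proof of Theorem 3

We use Steps 1 and 2 of Section IV. In $G(N,r,0,0)$ we have $|\Theta|=\binom Nr$. The zones of a feasible product are disjoint sets of agents, so the product has at most $(N/r)^r$ members. Hence

$$\limsup_{N\to\infty}\rho\le\frac{r!}{r^r}. \tag{8}$$

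Next consider $G(N,a,b,L)$ with $1\le a\le b$. Counting the configurations with exactly $a$ labelled vertices gives

$$|\Theta|\ge\binom baN(N-1)\cdots(N-a+1)\,L^{b-a}.$$

Every configuration has exactly one vertex on each cycle, so a feasible product has one zone inside each cycle. At most $b-a$ of its zones contain an unlabelled vertex.

If exactly $b-a$ zones do, the other $a$ zones must have disjoint label sets. The product then has at most $(N/a)^a(N+L)^{b-a}$ members. If fewer zones do, it has at most $N^{a+1}(N+L)^{b-a-1}$ members. Therefore

$$\limsup_{N\to\infty}\ \limsup_{L\to\infty}\ \rho\le\frac1{\binom ba\,a^a}. \tag{9}$$

For $a=0$, use instead $b$ isolated states with self-loops.

Finally, take the disjoint union of this system and $G(N,m-a,0,0)$, omitting the first if $b=0$ and the second if $m=a$. The union has parameters $m,a,b$. Its minimal configurations are the unions of those of the two parts. They all have the same number of vertices in a given part, so each zone of a feasible product lies within one part. Hence $\rho$ is the product of its values on the parts, and (2) follows from (8) and (9). $\blacksquare$

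### Proof of Corollary 1

We have $m\le p$, $b\le p$ and $\binom ba\le b^{b-a}\le p^{p-m}$. Thus (1) is at least $(2p-1)^{-p}$. If $b=0$, it equals $p!/(2p-1)^p$. A strongly connected system with $b=1$ has $m=0$, $p=1$ and $\rho=1$. The upper bounds are Theorem 3 with $(m,a,b)=(p,p,p)$ and $(p,0,0)$. $\blacksquare$

### Proof of Theorem 4

If $m=0$, take $\Pi=\Theta$. Assume $m\ge1$.

Given a coloring $\chi:\mathcal X\to\{1,\dots,m\}$, call a state $v$ *accepted* if the following holds: for every closed set $W$ with $v\in W$ and $\sigma(W)<m$, some vertex of $\partial W$ has color $\chi(v)$. The vertices of $T$ are always accepted. Let $V_k$ be the set of accepted states of color $k$.

*1) Every selection $D$ of one vertex from each of $V_1,\dots,V_m$ is a driver set.* Let $U\subseteq\mathcal X\setminus T$ and $W=\operatorname{cl}(U)$. Then $\Gamma(U)\subseteq\Gamma(W)$ and $\sigma(W)\le\sigma(U)$. By Lemma 2, it suffices to prove that $|D\cap\Gamma(W)|\le\sigma(W)$.

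This is clear if $\sigma(W)\ge m$. Otherwise, the color of every $v\in D\cap\Gamma(W)$ occurs in $\partial W$, either because $v\in\partial W$ or because $v\in W$ is accepted. The vertices of $D$ have distinct colors, so the inequality follows.

*2) The random family.* Choose $\chi$ uniformly. Independently, choose a uniform subset $J=\{j_1<\dots<j_a\}$ of $\{1,\dots,b\}$. Take the $p$ zones

$$V_k\cap C_{j_k}\quad(k\le a),\qquad V_k\quad(a<k\le m),\qquad C_j\quad(1\le j\le b,\ j\notin J). \tag{10}$$

If some zone is empty, let $\Pi$ be empty. Otherwise, every selection is feasible by part 1 and Lemma 1. The zones are then disjoint by the minimality of $p$, and we let $\Pi$ be their product.

*3) The probability of a given configuration.* Fix $S\in\Theta$ and a driver set $D\subseteq S$ as in Lemma 1. With probability $\binom ba^{-1}$, the set $J$ indexes the cyclic sources met by $D$. Condition on this event, and write $D=\{d_1,\dots,d_m\}$ with $d_k\in C_{j_k}$ for $k\le a$.

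Match $Y$ onto $\mathcal X\setminus D$, and let $\pi(x)$ be the head that this matching assigns to $y(x)$. Then $\pi$ is a bijection from $\mathcal X\setminus T$ to $\mathcal X\setminus D$, and $\pi(x)\in\Gamma(\{x\})$. Consider the sequences

$$d_k,\ \pi(d_k),\ \pi^2(d_k),\ \dots\qquad(k=1,\dots,m).$$

Since $\pi$ is injective and its image misses $D$, these sequences have no repetitions and are pairwise disjoint. Each one ends in $T$.

For $d_k\notin T$, build a ladder from $d_k$ by taking as $r_j$ the first vertex of its sequence that lies outside $W_j$. This vertex exists because the sequence starts in $W_j$ and ends in $T$. It equals $\pi(x)$ for some $x\in W_j$, so it lies in $\partial W_j$.

Let $R_k$ consist of $d_k$ and these rungs, with $R_k=\{d_k\}$ if $d_k\in T$. The sets $R_k$ are disjoint, and $|R_k|\le m$ by Lemma 4. With probability at least $m^{-m^2}$, every vertex of $R_k$ receives color $k$, for all $k$. In that event, Lemma 4 shows that $d_k\in V_k$ for all $k$, so $S\in\Pi$.

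This proves that $\Pr[S\in\Pi]\ge\delta$. Moreover, $\delta^{-1}\le p^{p-m+m^2}\le p^{p^2}$. Finally, $h$ independent samples leave an expected fraction at most $e^{-\delta h}$ of $\Theta$ uncovered, which gives the last assertion. $\blacksquare$

### Proof of Theorem 5

Suppose that $\tau$ feasible products cover $\Theta$. For each state, record which zone, if any, contains it in each product. There are at most $(p+1)^\tau$ such records. If $x$ and $x'$ have the same record, either can replace the other in every member of every product, so they are interchangeable. Hence $\nu\le(p+1)^\tau$.

For the upper bound, choose one representative from each class. At most $\nu^p$ members of $\Theta$ consist of representatives. Draw $h=\lfloor(p/\delta)\ln\nu\rfloor+1$ independent samples from Theorem 4. Since $\nu^pe^{-\delta h}<1$, some outcome covers all these members. Discard its empty samples.

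Enlarge each zone by adding all states interchangeable with one of its vertices. By the definition of $\operatorname{lk}$, replacing a vertex of a member of $\Theta$ by an interchangeable state gives a member of $\Theta$. Applying this one vertex at a time shows that the enlarged zones still define feasible products. It also turns any $S\in\Theta$ into a member that consists of representatives. Hence the enlarged products cover $\Theta$.

Finally, consider $G(N,p,0,0)$ with $p\ge2$. Any two agents occur together in a member of $\Theta$, so they are not interchangeable. Thus $\nu\ge N\ge n/2$. $\blacksquare$

### Proof of Corollary 2

Add $r$ new terminals, with an edge from every old terminal to each of them, and let $T$ now denote the new terminals. This does not change the bases. Let $\mathcal X$ be the resulting vertex set.

For each $x\notin T$, create a left vertex $y(x)$ adjacent to $x$ and to its out-neighbors, and let $Y$ be the set of these left vertices. By the lemma of Ingleton and Piff [21], an $r$-set $D$ can be joined to $T$ by disjoint paths if and only if $Y$ can be matched onto $\mathcal X\setminus D$. The bases are therefore the driver sets of this bipartite graph that lie in $E$.

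The proof of Theorem 2 applies to this family with $m=r$, $a=b=0$ and $C_0=E$. So does the proof of Theorem 4, with zones $V_k\cap E$. A union bound over at most $|E|^r$ bases gives the cover. $\blacksquare$

## APPENDIX B

Both algorithms begin by computing $M^*$, the cyclic sources and $a=m+b-p$, which takes polynomial time [1], [5]. If $m=0$, they return $C_1,\dots,C_b$. Assume $m\ge1$.

Let $Q=4nm$, and for $0\le g\le s$ define

$$\varphi(g,s)=\min_{\lambda\in\{1/Q,\,2/Q,\,\dots,\,1\}}\big(\lambda s-g-g\ln\lambda\big).$$

Let $\Phi_Q$ be obtained from $\Phi$ by replacing each term $g_{ix}\ln(s_i/g_{ix})$ with $\varphi(g_{ix},s_i)$.

**Algorithm 1** (A large feasible product).

1. Maximize $\Phi_Q$ over $P$.
2. Cancel cycles in the support of $f$ to obtain the forest $F$ and its cells.
3. Find a vertex that maximizes $\Lambda$ on the face of $P$ where $f$ vanishes outside $F$.
4. Return the zones (7).

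**Algorithm 2** (The product determined by $\chi$ and $J$).

1. Accept every vertex of $T$.
2. For each $v\notin T$, follow Definition 3, picking any rung of color $\chi(v)$ at each stage. Reject $v$ if no such rung is available at some stage, and accept it otherwise.
3. Return the zones (10), or the empty family if one of them is empty.

### Proof of Theorem 6

1) For $0\le g\le s$ we have

$$g\ln\frac sg\ \le\ \varphi(g,s)\ \le\ g\ln\frac sg+\frac sQ.$$

Both inequalities are clear for $g=0$. For $g>0$, the first follows from $\ln(\lambda s/g)\le\lambda s/g-1$. The second follows by taking the least grid value $\lambda\ge g/s$. By (3), $\Phi\le\Phi_Q\le\Phi+nm/Q=\Phi+1/4$ on $P$.

Since $\varphi$ is a minimum of $Q$ linear functions, the first step of Algorithm 1 is a linear program of polynomial size. So is the third step. In both programs, replace each logarithm by a rational number within $1/(16p)$ of it. The variables $g_{ix}$ and $t_i$ sum to $p$, so each objective changes by at most $1/16$ at every point. Each optimization therefore loses at most $1/8$.

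The proof of Theorem 2 now shows that the output is a feasible product with

$$\ln|\Pi|\ \ge\ \max_P\Phi-\tfrac12-m\ln(2m-1)\ \ge\ \max_P\Phi-m\ln(2m).$$

Together with (4), this is the required bound. The fraction $(2p)^{-p}$ follows as in Corollary 1.

2) The set $\operatorname{cl}(U)$ can be found in polynomial time by submodular minimization. If Algorithm 2 completes a ladder from $v$, then $v$ satisfies the acceptance condition by Lemma 4. If it finds no rung at stage $j$, then $W_j$ itself violates that condition. The algorithm therefore computes $V_1,\dots,V_m$ exactly. It remains only to draw $\chi$ and $J$ uniformly.

3) Let $k=\min(n,m^2)$. Naor, Schulman and Srinivasan [16] construct $e^kk^{O(\log k)}\log n$ maps from $\mathcal X$ to $\{1,\dots,k\}$ such that every $k$-subset is mapped injectively by one of them. Their construction takes time polynomial in $n$ and the number of maps.

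Compose these maps with all $m^k$ maps from $\{1,\dots,k\}$ to $\{1,\dots,m\}$. The resulting colorings realize every assignment of colors to at most $k$ states. The proof of Theorem 4 prescribes the colors of at most $k$ states for each $S\in\Theta$. Running Algorithm 2 on all these colorings and all $\binom ba$ choices of $J$ therefore covers $\Theta$, within the stated bounds. $\blacksquare$
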